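# Differentially Private Continual Release of Synthetic Graphs with Few Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to publish, under node differential privacy, a synthetic network whose statistics follow those of a sensitive network as it grows. The input has $n$ time steps, at most one new node per step, and constant maximum degree. The cost is the average number of nodes inserted into or deleted from the synthetic network per step. Without privacy, one edit per step suffices.

For worst-case families of polylogarithmically many low-sensitivity statistics and privacy budget $\epsilon=1$, we determine this cost up to polylogarithmic factors. With error $\alpha$, it is $(n/\alpha)^{1/3}$ under approximate privacy, for $\alpha$ between about $n^{1/3}$ and $n$. Under pure privacy it is $n/\alpha$, for $\alpha$ between about $\sqrt n$ and $n$, so regenerating the network from scratch is essentially optimal. The two notions also separate on ordinary subgraph counts. For every $\gamma>0$ there are a degree bound and a finite set of patterns for which polylogarithmic error requires $n^{1-\gamma}$ edits per step under pure privacy, while $\tilde O(\sqrt n)$ suffice under approximate privacy. Our algorithm is not computationally efficient.

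## I. Introduction

Researchers who study a sensitive network often need a network to work with. An epidemiologist who simulates the spread of HIV, for example, must run the simulation on a graph, and a list of noisy counts cannot take its place. The usual remedy is a synthetic graph that has approximately the right statistics and is generated with differential privacy [2].

For a single release, this costs almost nothing if running time is ignored: release the statistics and search for a graph that fits them. Transmission networks, however, keep growing. Song, Little, Mehta, Vinterbo and Chaudhuri [1] showed that degree statistics and subgraph counts of a growing bounded-degree network can be released continually with node privacy. Fitting a fresh graph to every release gives snapshots that may have nothing in common. Whatever was computed on one snapshot must then be recomputed on the next.

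In this paper, we ask how much a private synthetic network has to change. The difficulty is that two graphs can have the same statistics today and very different futures. A few arrivals may take the real network to values that the synthetic one can reach only after extensive rewiring. The algorithm must prepare for this without copying the real network.

We show that under approximate privacy it can always do much better than regeneration. Any private continual release of polylogarithmically many low-sensitivity statistics with error $\alpha$ can be turned into a synthetic network with error $3\alpha$ and $\tilde O((n/\alpha)^{1/3}+\sqrt n/\alpha)$ edits per step. The main tool is a transport inequality. If no private measurement can learn much about a random graph, then any observation of low information, private or not, moves its distribution only a short way in edit distance.

We then prove that the cube root is optimal in the worst case, and that under pure privacy essentially nothing improves on regeneration. These two lower bounds use statistics designed for the purpose. A third shows that pure privacy forces almost complete regeneration even for counts of constant-size subgraphs at polylogarithmic error.

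### A. Related Work

Continual observation was introduced in [3], [4]. Fichtenberger, Henzinger and Ost [5] combined it with the difference sequences of [1] to obtain polylogarithmic error for local graph statistics. Jain, Smith and Wagaman [6] removed the degree promise from the privacy guarantee. Arbitrary low-sensitivity functions can be released by periodic recomputation [7]. All of these works output numbers.

Private synthetic data over time has been studied for longitudinal tables [8], streams of points [9] and temporal networks [10]. Private modeling of disease spread on contact networks is studied in [11]. The closest work in its objective is [12], which limits changes to the solution in private online clustering. A different consistency requirement, retroactivity, is shown in [13] to have a polynomial cost in error. We know of no published bounds on the edits that a private synthetic graph needs.

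Our algorithm charges private measurements to a loss of uncertainty about the input, as the median mechanism does [14]. Inequalities between transport and information go back to Marton [15]. Our proof of one is a discrete, averaged form of the Herbst argument [16], and splitting a measure into concentrated pieces is an idea of Austin [17]. That the exponential mechanism [18] solves a rate–distortion problem was observed by Mir [19].

Our lower bounds use reconstruction [20], packing [21] and expander codes [22]. Forcing synthetic data to carry a valid encoding by means of local checks is due to Ullman and Vadhan [23], who used it to prove computational hardness.

## II. Preliminaries

### A. Graphs and Graph Sequences

A *graph sequence* $(G_1,\dots,G_n)$ starts from the empty graph $G_0$. At each step at most one node arrives, together with its edges to earlier nodes, and it is named by its arrival time. A graph or sequence is *$D$-bounded* if all degrees are at most $D$. Throughout, $D$ is a constant.

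An *edit* deletes a node with its edges, or inserts a node with edges to existing nodes. Let $\mathrm{dist}(G,H)$ be the least number of edits that turn $G$ into a graph isomorphic to $H$. A shortest route deletes down to a largest common induced subgraph and then inserts. Let $\Omega$ be the set of isomorphism classes of graphs with at most $n$ nodes. Its diameter is at most $2n$.

### B. Differential Privacy

Two sequences are *neighbors* if one is obtained from the other by deleting a node and leaving its step empty. An online algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private* if for all $D$-bounded neighbors $\mathcal G,\mathcal G'$ and all sets $S$ of output sequences,
$$\Pr[\mathcal A(\mathcal G)\in S]\le e^{\epsilon}\Pr[\mathcal A(\mathcal G')\in S]+\delta .$$
Privacy is *pure* if $\delta=0$ and *approximate* otherwise. Besides basic composition and group privacy, we use the following result.

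**Lemma II.1 ([24]).** *Suppose that the $i$-th of a series of mechanisms is $(\eta_i,0)$-private, where the mechanism and $\eta_i$ may depend on earlier outputs. If $\sum_i\eta_i^2\le V$ always, then the series is $(\sqrt{2V\ln(1/\delta)}+V/2,\ \delta)$-private for every $\delta\in(0,1)$.*

### C. Graph Functions and Synthesizers

A *statistic* is an isomorphism-invariant real function on $D$-bounded graphs. It has *low sensitivity* if one edit changes it by at most $1$. After division by a constant, this covers degree counts, counts of connected subgraphs, the number of components, the maximum matching size and the maximum cut. We write $f=(f_1,\dots,f_k)$ for a family of statistics.

**Definition II.2.** A *synthesizer* is an online algorithm that outputs a $D$-bounded graph $H_t$ at each step, with $H_0$ empty. It has *error* $\alpha$ and *edit rate* $\rho$ for $f$ if, on every $D$-bounded input, with probability at least $0.99$,
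$$\max_t\|f(H_t)-f(G_t)\|_\infty\le\alpha\qquad\text{and}\qquad\sum_{t=1}^n\mathrm{dist}(H_{t-1},H_t)\le\rho n .$$
A run in which both hold is *successful*.

### D. Other Notations

The error $\alpha$ is always a positive integer. Mutual information $I(\cdot\,;\cdot)$ is in nats. For distributions on $\Omega$, the transport distance $W(\mu,\nu)$ is the least expected value of $\mathrm{dist}$ over all couplings. By Kantorovich duality, it equals the maximum of $\mathbb E_\mu g-\mathbb E_\nu g$ over $1$-Lipschitz $g$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$ and, when $\delta>0$, of $\log(1/\delta)$.

## III. Main Algorithm

Suppose that a private algorithm $\mathcal B$ releases the numbers $f(G_t)$ with error $\alpha$. We want to turn its answers into graphs.

*Baseline Approach.* Every $\alpha$ steps, output any $D$-bounded graph in $\Omega$ whose statistics are within $\alpha$ of the latest answer. This has error $3\alpha$ and edit rate $2n/\alpha$, and it uses no additional privacy budget.

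*Our Approach.* We maintain an *anchor* graph, and output the graph nearest to the anchor that fits the latest answer. Privacy prevents the anchor from being close to the real graph. We only need it to be close to some graph with the statistics that the real graph is about to have.

By the minimax theorem, we may assume that the input is drawn from a known prior. The anchor is then a sample from the posterior, given some private measurements. We take measurements for as long as they yield enough information to justify their privacy cost.

A *channel* $K$ maps each graph in $\Omega$ to a distribution on a finite set. It is *$\eta$-private* if $K(y\mid G)\le e^{\eta\,\mathrm{dist}(G,G')}K(y\mid G')$ for all $y,G,G'$.

**Definition III.1.** A distribution $\nu$ on $\Omega$ is *$\sigma$-quiet* if, for $G\sim\nu$, every $\eta\ge n^{-2}$ and every $\eta$-private channel $K$, we have $I(G;K(G))\le\sigma^2\eta^2$.

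Quietness is a condition on private channels only, but it controls all observations.

**Lemma III.2.** *Let $\nu$ be $\sigma$-quiet, let $G\sim\nu$, and let $Y$ be any finite-valued random variable, jointly distributed with $G$. Write $\nu_Y$ for the law of $G$ given $Y$. Then*
$$\mathbb E\,W(\nu_Y,\nu)\le 6\sigma\sqrt{I(G;Y)}+1 .$$

In Algorithm 1 we normalize $f(G_0)=0$. The posterior is conditioned only on the channel outputs, and all choices are made by fixed rules.

> **Algorithm 1** AnchorSynth(sequence, statistics $f$, algorithm $\mathcal B$, prior, parameters $\alpha,R,\sigma,V$)
>
> Let the anchor $A$ be the empty graph and $\nu$ the point mass at $A$. For $t=1,\dots,n$:
>
> 1. If $R$ divides $t$:
>    - While the posterior law of $G_t$ is not $\sigma$-quiet, choose $\eta$ and $K$ that violate Definition III.1. If the squares of all values $\eta$ chosen so far sum to more than $V$, halt and freeze the output. Otherwise observe $K(G_t)$ and update the posterior.
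>    - Let $\nu'$ be the posterior law of $G_t$. Redraw $A$ from an optimal coupling of $\nu$ and $\nu'$, conditioned on its current value. Set $\nu=\nu'$.
> 2. Pass step $t$ to $\mathcal B$, and round its answer to the nearest $z_t\in\{-n,\dots,n\}^k$.
> 3. If $\alpha$ divides $t$, let $H_t$ be nearest to $A$ among the $D$-bounded $H\in\Omega$ with $\|f(H)-z_t\|_\infty\le\alpha+\frac12$, or $A$ itself if there is none. Otherwise let $H_t=H_{t-1}$.

The input has entropy $\tilde O(n)$, so we can afford $\sigma\approx\sqrt n$. A phase of $R$ steps reveals about $R$ nats on average, and by Lemma III.2 it moves the anchor by about $\sqrt{nR}$. Each of the $R/\alpha$ outputs in the phase lies within about $R+\sqrt n$ of the anchor. Balancing these costs gives the cube root.

**Theorem III.3.** *Let $f$ consist of $k$ low-sensitivity statistics, and let $\alpha\le n$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Suppose that an $(\epsilon_0,\delta_0)$-private online algorithm releases $f$ with maximum error $\alpha$, with probability $0.995$ on every $D$-bounded input. Then there is an $(\epsilon_0+\epsilon,\delta_0+\delta)$-private synthesizer with error $3\alpha$ and edit rate*
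$$\tilde O\left(\Big(\frac{n}{\epsilon^2\alpha}\Big)^{1/3}+\frac{\sqrt{kn}}{\epsilon\alpha}\right).$$

The theorem holds for worst-case inputs, and the prior appears only in its proof. No bound on the running time is claimed.

## IV. Low-Sensitivity Statistics

We next show that Theorem III.3 is optimal in general and has no analogue under pure privacy. Table I summarizes this section and the next.

**Table I.** Optimal edit rates for $\epsilon=1$.

| Statistics | Pure privacy | Approximate privacy |
|---|---|---|
| Worst-case family, $\alpha$ as in Corollary IV.3 | $\tilde\Theta(n/\alpha)$ | $\tilde\Theta((n/\alpha)^{1/3})$ |
| Subgraph counts of Theorem V.2, polylogarithmic $\alpha$ | between $n^{1-\gamma-o(1)}$ and $O(n)$ | $\tilde O(\sqrt n)$ |

In the following two theorems, $D\ge3$, $n$ is sufficiently large, and $\alpha\le n/\log^2n$. The statistics may depend on $n$ and $\alpha$.

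**Theorem IV.1.** *There are $O(\log n)$ low-sensitivity statistics for which every $(1,0)$-private synthesizer with error $\alpha$ has edit rate $\Omega(n/(\alpha\log^2n))$.*

The input stores a long random codeword and then repeatedly announces one of its symbols. The synthetic graph must also store a codeword that agrees with the latest announcement. Pure privacy prevents it from storing the right one, so it keeps having to switch.

Approximate privacy does allow a codeword to be learned. We therefore store unencoded secret bits as well, and use a series of short codewords that record noisy measurements of them. Adopting the right codeword then forces many changes to the synthetic copy of the bits.

**Theorem IV.2.** *There are $O(\log n)$ low-sensitivity statistics for which every $(1,0.01)$-private synthesizer with error $\alpha$ has edit rate $\Omega((n/\alpha)^{1/3}/\log^{4/3}n)$.*

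**Corollary IV.3.** *Let $D\ge3$, $\epsilon=1$ and $C\log n\le k\le\log^{O(1)}n$, for a sufficiently large constant $C$. There is a constant $c$ such that the optimal edit rate at error $\alpha$, for the worst family of $k$ low-sensitivity statistics, is*

1. *$\tilde\Theta((n/\alpha)^{1/3})$ if $n^{-O(1)}\le\delta\le0.01$ and $n^{1/3}\log^cn\le\alpha\le n/\log^2n$;*
2. *$\tilde\Theta(n/\alpha)$ if $\delta=0$ and $n^{1/2}\log^cn\le\alpha\le n/\log^2n$.*

## V. Subgraph Counts

The difference sequence of a connected subgraph count has constant sensitivity on $D$-bounded inputs [1]. Such counts can therefore be released with polylogarithmic error under pure privacy [5], and Theorem III.3 applies.

**Corollary V.1.** *For every fixed $D$, every fixed finite set of connected patterns and $n^{-O(1)}\le\delta\le1/2$, there is a $(1,\delta)$-private synthesizer for the pattern counts with error $\log^{O(1)}n$ and edit rate $\tilde O(\sqrt n)$.*

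Under pure privacy, the same accuracy can require rewriting an almost linear number of nodes per arrival.

**Theorem V.2.** *For every $\gamma\in(0,1/4]$ there are constants $D$ and $\kappa$ with the following property. Let $f$ list the counts of all connected subgraphs with at most $\kappa$ nodes. For all sufficiently large $n$ and all $\alpha\le n^{1/4}$, every $(1,0)$-private synthesizer for $f$ with error $\alpha$ has edit rate at least $n^{1-\gamma}/\alpha^2$.*

Here the statistics do not depend on $n$ or $\alpha$, although the constants $D$ and $\kappa$ are very large.

## VI. Conclusion

Keeping a private synthetic network up to date has a polynomial cost that the real network does not have. For worst-case low-sensitivity statistics, in the ranges of Corollary IV.3, pure privacy requires essentially the cost of regeneration, and approximate privacy requires its cube root.

Two questions remain open. We do not know whether the rate $\tilde O(\sqrt n)$ for subgraph counts under approximate privacy can be improved. We also do not know which families of statistics admit an efficient version of Algorithm 1.

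## Appendix A. Notations

**Cores.** Take a cycle $u_1,\dots,u_r,z,v_1,\dots,v_r,z'$ and add a perfect matching between the $u_i$ and the $v_i$. The result, called a *core*, is bridgeless and has maximum degree $3$. An isomorphism class arises from at most $(2r+2)3^{2r+1}$ of the $r!$ matchings, since this bounds its number of Hamiltonian orderings. So there are $2^{\omega(r)}$ non-isomorphic cores with $2r+2$ nodes. We fix one representative of each.

**Signs.** If $S$ is a sum of $u$ uniform, $4$-wise independent signs, then $\mathbb ES^2=u$ and $\mathbb ES^4\le3u^2$. The Hölder and Paley–Zygmund inequalities give
$$\mathbb E|S|\ge\sqrt{u/3},\qquad \Pr\big[|S|\ge\sqrt u/2\big]\ge3/16. \tag{1}$$
A family of $N$ such signs can be generated from $O(\log N)$ random bits, each sign in time $\log^{O(1)}N$.

## Appendix B. Proofs of Section III

**Proof (of Lemma III.2).** For each value $y$ of $Y$, choose a $1$-Lipschitz $g_y:\Omega\to\mathbb R$ with $\mathbb E_\nu g_y=0$ and $\mathbb E_{\nu_y}g_y=W(\nu_y,\nu)$. For a channel $K$ into the range of $Y$, let
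$$U(K)=\mathbb E\,g_{K(G)}(G),\qquad I(K)=I(G;K(G)).$$
For $\lambda>0$, let $\varphi(\lambda)=\max_K\,[U(K)-I(K)/\lambda]$. The maximum exists by compactness. Taking $K$ to be the conditional law of $Y$ gives
$$\mathbb E\,W(\nu_Y,\nu)\le I(G;Y)/\lambda+\varphi(\lambda). \tag{2}$$

We first show that some maximizer is private. Recall that $I(K)=\min_p\mathbb E\,\mathrm{KL}(K(\cdot\mid G)\,\|\,p)$, with the minimum at the output distribution. Let $p$ be the output distribution of a maximizer. By the Gibbs variational principle, $U(K)-\mathbb E\,\mathrm{KL}(K(\cdot\mid G)\,\|\,p)/\lambda$ is maximized by
$$K_\lambda(y\mid G)\propto p(y)\,e^{\lambda g_y(G)} .$$
Hence $K_\lambda$ also attains $\varphi(\lambda)$. It is defined on all of $\Omega$ and is $2\lambda$-private.

If $\lambda\ge n^{-2}$, quietness gives $I(K_\lambda)\le4\sigma^2\lambda^2$, and so
$$\varphi(\lambda/2)\ge U(K_\lambda)-2I(K_\lambda)/\lambda\ge\varphi(\lambda)-4\sigma^2\lambda .$$
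Each $g_y$ has oscillation at most $2n$, so Pinsker's inequality gives $U(K)\le n\sqrt{2I(K)}$ for every $K$. Thus $\varphi(\lambda)\le n^2\lambda/2\le1$ when $\lambda<n^{-2}$.

Repeated halving now yields $\varphi(\lambda)\le8\sigma^2\lambda+1$ for every $\lambda>0$. Substitute this into (2), minimize over $\lambda$, and use $2\sqrt8<6$. ∎

**Proof (of Theorem III.3).** First let the input $X$ be drawn from a prior on $D$-bounded sequences. Each step has at most $1+n^D$ possibilities, so $X$ has entropy at most $\Lambda=n(D+1)\ln(n+1)$. Run Algorithm 1 with
$$V=\frac{\epsilon^2}{8\ln(1/\delta)},\qquad \sigma^2=\frac{1000\Lambda}{V},\qquad R=\big\lceil(n\alpha^2/\epsilon^2)^{1/3}\big\rceil .$$

*Privacy.* A private channel has the same support on all graphs, so the posterior is well defined on every input, even one outside the prior's support. Each channel is chosen from the prior and the earlier channel outputs. By Lemma II.1, these outputs are $(\epsilon,\delta)$-private. Everything else is post-processing of them and of the output of $\mathcal B$, which uses independent randomness.

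*Halting.* At most $Vn^4$ channels are applied. For the analysis, also apply the channel that causes a halt, if there is one. Conditioned on the past, a channel with parameter $\eta$ reveals more than $\sigma^2\eta^2$ nats about $X$. The chain rule gives $\sigma^2\,\mathbb E\sum\eta^2\le\Lambda$. By Markov's inequality, the algorithm halts with probability at most $0.001$. Below, all costs from a halt onward count as zero.

*Moving the anchor.* Let $\tau_j$ be the list of channel outputs through time $jR$. Let $\nu_j$ be the law of $G_{jR}$ given $\tau_j$, and let $A_j$ be the anchor at that time. By induction, given $\tau_j$, the anchor $A_j$ has law $\nu_j$ and is independent of $X$ and the answers of $\mathcal B$. Also $\mathbb E[\mathrm{dist}(A_{j-1},A_j)\mid\tau_j]=W(\nu_{j-1},\nu_j)$.

The law of $G_{(j-1)R}$ given $\tau_j$ is within transport distance $R$ of $\nu_j$. Condition on a value of $\tau_{j-1}$ without a halt, so that $\nu_{j-1}$ is quiet, and apply Lemma III.2 with $Y=\tau_j$. Averaging with Jensen's inequality gives
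$$\mathbb E\,\mathrm{dist}(A_{j-1},A_j)\le R+1+6\sigma\sqrt{I(X;\tau_j\mid\tau_{j-1})}.$$
There are at most $n/R$ such terms, and their informations sum to at most $\Lambda$. By Cauchy–Schwarz, the expected total movement is at most $2n+6\sigma\sqrt{\Lambda n/R}$.

*Reaching the answers.* Fix a multiple $t$ of $\alpha$, and let $j=\lfloor t/R\rfloor$. Let $F_z$ be the set of $D$-bounded $H\in\Omega$ with $\|f(H)-z\|_\infty\le\alpha+\frac12$, and let $F_\bot=\Omega$. Put $Y=z_t$ if $G_t\in F_{z_t}$, and $Y=\bot$ otherwise.

Then $\mathrm{dist}(G_{jR},F_Y)\le R$ always, and $Y$ takes at most $(2n+2)^k$ values. Each function $\mathrm{dist}(\cdot,F_y)$ is $1$-Lipschitz, and $A_j$ is independent of $Y$ given $\tau_j$. Lemma III.2, applied to $\nu_j$, therefore gives
$$\mathbb E\,\mathrm{dist}(A_j,F_Y)\le R+1+6\sigma\sqrt{k\ln(2n+2)} .$$

*Error and edits.* Suppose that $\mathcal B$ is accurate and there is no halt. The error is at most $2\alpha+1$ at multiples of $\alpha$, and hence at most $3\alpha$ throughout. Routing each change of output through the anchors bounds the number of edits by a nonnegative variable with expectation at most
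$$2n+6\sigma\sqrt{\Lambda n/R}+\frac{2n}{\alpha}\Big(R+1+6\sigma\sqrt{k\ln(2n+2)}\Big).$$
This is $n$ times a quantity of the claimed order. The variable exceeds $1000$ times this bound with probability at most $0.001$. So the run succeeds with probability at least $0.993$, on average over the prior.

*Removing the prior.* There are finitely many inputs and finitely many output sequences in $\Omega^n$. Being online and being $(\epsilon_0+\epsilon,\delta_0+\delta)$-private are linear constraints on the output probabilities, so such synthesizers form a polytope. The success probability on each input is linear on this polytope. By the minimax theorem, one synthesizer succeeds with probability at least $0.99$ on every $D$-bounded input. ∎

## Appendix C. Proofs of Section IV

### A. Audits

**Gadgets.** Let $r=\lceil\log_2n\rceil$. To the node $z$ of a core, attach a tail of three nodes, shaped either as a path or as a fork. This gives pairwise non-isomorphic connected *gadgets* with $L=2r+5$ nodes and maximum degree $3$. The two gadgets with the same core differ only in the edge of one leaf. For large $n$, there are enough cores to assign a different one to every tuple of $O(\log n)$ bits used below.

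Suppose that $G$ and $G'$ are disjoint unions of gadgets. A gadget of $G$ that survives intact in a common induced subgraph must be a whole gadget of $G'$. So $\mathrm{dist}(G,G')$ is at least the number of gadgets of $G$, with multiplicity, that are missing from $G'$.

**Phases.** We use a Reed–Solomon code of dimension $s$ and length $2s$, with symbols of $O(\log n)$ bits. Distinct codewords differ in more than $s$ positions.

Phase $j$ of the input first stores a codeword $c$, as the $2s$ gadgets $(\mathsf{code},j,i,c_i)$. It then makes $Q$ *queries*, which are numbered consecutively across phases. Query $q$ picks a uniform position $i$ and adds $2\alpha+1$ copies of a gadget for the *message* $(q,i,c_i)$. Nodes arrive one at a time, and unused steps at the end are empty.

A *configuration* is a graph that the input can equal at the end of a query. Its message and codeword are the latest ones. Two configurations with different messages are more than $2\alpha$ apart. Two configurations of the same phase with different codewords are more than $s$ apart.

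**Statistics.** Each proof declares some configurations *valid*. For each bit position $p$ of the message and each $b\in\{0,1\}$, let $f_{p,b}$ be the distance to the set of valid configurations whose message has bit $b$ at position $p$, or zero if there are none. These are $O(\log n)$ low-sensitivity statistics.

Let $\hat G_q$ be a valid configuration nearest to the synthetic graph at the end of query $q$, with ties broken by a fixed rule. Let $\hat c_q$ be its codeword.

**Lemma C.1.** *Fix a phase with codeword $c$. Outside an event of probability $e^{-\Omega(Q)}$, the following holds whenever the run is successful and the input's configurations in this phase are valid. Each $\hat G_q$ of the phase is within distance $\alpha$ of the synthetic graph, and either $\hat c_q=c$ for some $q$ in the phase, or the phase uses at least $(s-2\alpha)Q/4$ edits.*

**Proof.** For each $p$, the statistic corresponding to the true message bit is zero on the input. So the synthetic graph is within $\alpha$ of a valid configuration that has this bit right. That configuration is within $2\alpha$ of $\hat G_q$ and thus has the same message. It follows that $\hat G_q$ has the true message, and $\hat c_q$ agrees with $c$ at the queried position.

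Call a query $q$, other than the first of the phase, *effective* if $\hat c_{q-1}=c$ or if these two words differ at the position of query $q$. Given the past, this has probability at least $1/2$. So at least $Q/4$ queries are effective, except with probability $e^{-\Omega(Q)}$. If no $\hat c_q$ equals $c$, each effective query has $\hat c_q\ne\hat c_{q-1}$ and costs at least $s-2\alpha$ edits. ∎

### B. Pure Privacy

**Proof (of Theorem IV.1).** Use one phase, with $s=\lfloor n/(4L)\rfloor$, symbols of $16L$ bits and $Q=\lfloor n/(2L(2\alpha+1))\rfloor$. The input has at most $n$ nodes, $Q\to\infty$, and $s/\alpha\to\infty$. Choose $c$ uniformly, and declare all configurations valid.

By group privacy, the output distribution on any input is at most $e^n$ times that on the empty input. Since $\hat c_q$ is a function of the output,
$$\Pr[\hat c_q=c]\le e^n2^{-16Ls}\le e^{-n}.$$
By Lemma C.1, some successful run uses $\Omega(Qs)=\Omega(n^2/(\alpha\log^2n))$ edits. ∎

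### C. Approximate Privacy

**Proof (of Theorem IV.2).** Let $N_0=\lfloor n/(2L)\rfloor$, and put
$$s=\lceil(N_0\alpha^2)^{1/3}\rceil,\quad B=\lfloor N_0/s\rfloor,\quad N=sB,\quad Q=\lfloor s/\alpha\rfloor,\quad P=\lfloor\beta B\rfloor,$$
where $\beta>0$ is a small absolute constant. Both $Q$ and $\sqrt B$ are $\Theta((N_0/\alpha)^{1/3})$, which tends to infinity.

*The input.* Draw a uniform secret $x\in\{0,1\}^N$, split into blocks $x_1,\dots,x_s$ of $B$ bits. Store each bit as a gadget whose core names its position and whose tail gives its value. Then run $P$ phases.

In each phase and for each block $b$, draw an independent seed for $4$-wise independent signs $a_b\in\{\pm1\}^B$. Let $u_b$ be $\langle a_b,x_b\rangle+\xi_b$, clipped to $[-B,B]$. The noise $\xi_b$ is an integer with probability proportional to $e^{-|\xi_b|/(40\sqrt P)}$. The phase's codeword encodes the $s$ pairs consisting of a seed and $u_b$. There are at most $N+5sP\le2N_0$ gadgets, so the input fits in $n$ steps.

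For a given phase, define
$$\mathrm{disc}(y)=\sum_{b=1}^s|\langle a_b,y_b\rangle-u_b|,\qquad \theta=s\sqrt B/1000 .$$
The function $\mathrm{disc}$ is determined by the codeword, and it changes by at most $1$ per bit of $y$. A configuration is valid if its own secret has $\mathrm{disc}\le\theta$ for its latest codeword. Since $\mathbb E|\xi_b|\le40\sqrt P$, the input is invalid in a given phase with probability at most $40000\sqrt\beta\le0.01$.

*The secret stays hidden.* By Lemma II.1, the whole input after the stored secret is a $(0.1,0.01)$-private function of the bits of $x$. This is the purpose of the noise, since exact side information can allow an approximately private algorithm to reveal its input [25].

With the later input fixed, flipping a bit deletes one node and adds one. So the synthesizer's output is a $(2.1,0.05)$-private function of $x$. Any guess of a bit from this output is wrong with probability at least $0.95/(1+e^{2.1})>0.103$.

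For a graph $H$, let $y(H)\in\{0,1\}^N$ have a $1$ wherever the gadget for that position and the value $1$ is a component of $H$. One edit changes at most $D+1$ bits of $y(H)$, and on a configuration $y$ returns the secret. Fix a phase, and let $y=y(H)$ for the synthetic graph $H$ just before it. With probability at least $0.093$, the strings $y$ and $x$ differ in at least $N/100$ bits.

*The cost of a phase.* Condition on such $x$ and $y$, with $h_b$ differences in block $b$. The signs of this phase are fresh. By (1), the sum $S=\sum_b|\langle a_b,x_b-y_b\rangle|$ satisfies
$$\mathbb ES\ge\sum_b\sqrt{h_b/3}\ge\frac{N}{100\sqrt{3B}}>5.7\,\theta,\qquad \operatorname{Var}S\le N=o(\theta^2).$$
So $S\ge5\theta$ with probability $1-o(1)$. If the input is also valid, then $\mathrm{disc}(y)\ge4\theta$.

With probability at least $0.093-0.02-o(1)$, all of these events hold, the run is successful, and the conclusion of Lemma C.1 holds. There are then two cases.

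- Some $\hat c_q$ equals $c$. Validity of $\hat G_q$ gives $\mathrm{disc}(y(\hat G_q))\le\theta$, so the phase uses at least $3\theta/(D+1)-\alpha$ edits.
- No $\hat c_q$ equals $c$. The phase uses at least $(s-2\alpha)Q/4$ edits.

Both quantities are $\Omega(s\sqrt B)$. Summing over the phases,
$$\rho n\ge\mathbb E[\text{edits}\cdot\mathbf 1_{\text{success}}]=\Omega(Ps\sqrt B)=\Omega(N\sqrt B).$$
Since $N=\Theta(n/\log n)$, the theorem follows. ∎

**Proof (of Corollary IV.3).** The lower bounds are Theorems IV.1 and IV.2. For the upper bounds, let $\alpha'=\lfloor\alpha/3\rfloor$, and release $f$ with Laplace noise every $\lceil\alpha'/2\rceil$ steps, as in [7]. This makes $M=O(kn/\alpha)$ measurements. Noise of scale $O(M)$ gives pure privacy, and noise of scale $O(\sqrt{M\log(1/\delta)})$ gives $(1/2,\delta/2)$-privacy.

In the stated ranges, all the noise is at most $\alpha'/2$ with probability $0.995$, so the released numbers have error $\alpha'$. Apply the baseline in the pure case and Theorem III.3 in the approximate case. The second term of that theorem is dominated, up to polylogarithmic factors, because $\alpha\ge n^{1/4}$. ∎

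## Appendix D. Proofs of Section V

Only Theorem V.2 remains. The input stores an expander codeword, and each query adds small computations that read part of it. All consistency conditions are local, so subgraph counts detect their failure. Hidden constants may depend on $\gamma$.

### A. The Code

Fix an even integer $J\ge18/\gamma$. For $\ell\ge1$, put $\Delta=2^\ell$ and $N=\Delta^J$, and call the strings in $\{0,1\}^{J\ell}$ *addresses*.

The Margulis–Gabber–Galil graph on $\mathbb Z_{\sqrt N}^2$ is defined by four explicit affine permutations and their inverses. Its nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ [26, Sec. 8]. A fixed power of it is defined by permutations $\pi_1,\dots,\pi_d$ of the addresses, with $\pi_{\bar\imath}=\pi_i^{-1}$ for an involution $i\mapsto\bar\imath$, and has eigenvalue bound $0.004$. Take the power large enough that the Gilbert–Varshamov bound gives a linear code $C_0\subseteq\mathbb F_2^d$ of rate at least $0.9$ and distance at least $0.01d$.

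Let $w$ be a constant chosen below. A *word* $x$ assigns to each address $a$ a *payload* $x(a)$, consisting of $w\Delta$ vectors in $C_0$. It is *consistent at $a$* if, for every $i$, coordinate $i$ of each vector at $a$ equals coordinate $\bar\imath$ of the corresponding vector at $\pi_i(a)$. Words that are consistent everywhere are *codewords*. They form a linear space of dimension at least $0.4Ndw\Delta$.

**Lemma D.1.** *Suppose that each of two words is consistent at all but $u$ addresses. Then they differ either at no more than $4u$ addresses or at more than $N/1000$.*

**Proof.** Let $S$ be the set where they differ, and suppose that $|S|\le N/1000$. If both words are consistent at $a\in S$, then $\pi_i(a)\in S$ for at least $0.01d$ indices $i$. The expander mixing lemma gives
$$0.01d(|S|-2u)\le d|S|\,(|S|/N+0.004)\le0.005d|S|,$$
so $|S|\le4u$. ∎

A *query* $z$ specifies a block of addresses with a common prefix, a bit position $o$ in the payload, and a function $h$ from an explicit $4$-wise independent family mapping addresses to bits. It is written as a fixed number $O(J)$ of digits $z_i\in\{0,\dots,\Delta-1\}$. Let $\mathrm{cnt}(x,z)$ be the number of addresses $a$ in the block with $x(a)_o\oplus h(a)=1$.

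### B. Encoding in a Graph

**Structures.** A *structure* is a finite set of *cells*, colored from a fixed finite set. It has pointers named $\mathsf{next},\mathsf{down},\mathsf{read},\mathsf{port}_1,\dots,\mathsf{port}_d$, each of which is a partial injection on the cells. Some colors mark *start* cells, of kind *code*, *reader* or *work*. No $\mathsf{next}$ pointer enters a start cell, and no $\mathsf{down}$ pointer enters a code or reader start cell.

Assign a different core, of any size, to each color and to each end of each pointer name. A node *carries* a core if a copy of the core is joined to it by one edge and has no other outside edge. Encode a cell as a node carrying the core of its color. Encode a pointer from $u$ to $v$ as a path $u,u',v',v$, where $u'$ and $v'$ carry the cores of its two ends. A cell can later be *retired* by attaching a second core to it. The degree bound $D=2d+8$ suffices for our inputs.

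Every $D$-bounded graph decodes to a structure. Label the nodes that carry exactly one core, read off the cells and the pointers between them, and discard all pointers involved in a violation of the conditions above. Because cores are bridgeless, decoding an encoded structure returns its unretired part. Decoding looks only a bounded distance from each node.

In $D$-bounded graphs, the number of nodes with a given neighborhood of fixed radius is a fixed linear combination of counts of connected subgraphs of bounded size [27, Prop. 5.6]. We choose $\kappa$ large enough for the finitely many local counts used below. In a successful run, each of them is within $O(\alpha)$ of its value on the input.

**Rows, ladders and tableaux.** A *row* consists of the cells reached from a start cell by $\mathsf{next}$. Rows are finite and disjoint. We impose the following rules, each of which is checked within a bounded distance of a cell.

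- *Format.* Colors divide a row into segments in a prescribed order. This is checked on consecutive cells.
- *Ladders.* A required pointer maps a marked prefix of a row, in order, onto an entire row of the required kind. We check that it sends start to start, commutes with $\mathsf{next}$ within the prefix, and sends the last marked cell to a cell without a successor. We may also impose a fixed relation on corresponding colors.
- *Tableaux.* Successive $\mathsf{down}$ ladders lead through work rows. The first is the initial configuration of a fixed one-tape Turing machine on the marked prefix. Each later row follows by the usual Cook–Levin rules, and the machine may not leave the row. A work row needs a ladder unless it has a "final" flag, which is constant along the row and requires an accepting state.

**Records.** Code rows and reader rows are called *records*.

A *code record* consists of a header, blank workspace and a payload. The header holds $a,\pi_1(a),\dots,\pi_d(a)$ on parallel tracks, and each payload cell holds $w$ vectors of $C_0$. A tableau on the header and workspace checks that the header has length $J\ell'$ for some $\ell'\ge1$, and that it is correct for the expander of that size. It writes one symbol $\mathsf Z$ if the first $\ell'$ bits of $a$ are zero. For each $i$, a $\mathsf{port}_i$ ladder maps the whole row onto a code row with address $\pi_i(a)$. It preserves segments and enforces the consistency equations for $i$.

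A *reader record* consists of a copy of a code row, verified by a $\mathsf{read}$ ladder, followed by a query $z$ and blank workspace. Its tableau obtains $\ell'$ from the header and checks that the digits of $z$ are below $2^{\ell'}$. It also checks that $a$ lies in the block and that position $o$ exists. It then writes:

- one symbol $\mathsf Y_b$, where $b$ is the XOR of payload bit $o$ and $h(a)$;
- for each digit $z_i$, exactly $z_i^2$ symbols $\mathsf A_i$ and $2^{\ell'}-z_i$ symbols $\mathsf B_i$.

These symbols are used only for output, and we count them only in final rows. For $\ell'=\ell$ and a payload of $\Delta$ cells, a code record and its tableau need only $\ell^{O(1)}$ further cells. A reader and its tableau need $O(\Delta^{10})$ cells. None of the rules depends on $n$ or $\alpha$.

A record is *sound* if no rule fails in its row, its tableau, or a row reached by one of its ladders. By injectivity, tableaux are finite and disjoint, and each row is reached by $O(1)$ ladders. This has two consequences. If rules fail at $u$ cells, then only $O(u)$ records are unsound. Also, one edit of the graph changes the multiset of sound records in $O(1)$ elements.

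For any $D$-bounded graph $H$, define a word $x_H$ as follows. If exactly one sound code record has parameter $\ell$ and address $a$, let $x_H(a)$ be its payload, truncated or padded with zeros to $\Delta$ cells. Otherwise let $x_H(a)=0$. One edit changes $x_H$ at $O(1)$ addresses.

### C. The Input

Let $m$ be the least power of two exceeding $C\alpha^2\Delta^6$, for a large constant $C$. Split the addresses by prefix into $Q=N/(m\Delta^{10})$ groups, each made of $\Delta^{10}$ blocks of size $m$.

The input first stores a uniform codeword $x$ as $N$ code records. The end of this stage is *checkpoint* $0$. Then, for $j=1,\dots,Q$, it draws a query $z^{(j)}$ with a uniform block of group $j$, a uniform position $o$ and a random $h$. It adds one reader for each address in the block, reaching checkpoint $j$, and then retires all cells of these readers and their tableaux. Stages are padded with empty steps so that their times are fixed. At every checkpoint, all rules hold.

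Payload cells of code records have $2^{O(dw)}$ colors. By Appendix A, we can assign them cores of size $o(w)$ as $w\to\infty$, and assign cores of size independent of $w$ to the pointer ends. Fix $w$ so that each such cell, with its outgoing pointers, takes at most $dw/500$ nodes. Everything else takes $N\ell^{O(1)}$ nodes. So for large $\ell$, the input has at most
$$n'=Ndw\Delta/400$$
nodes. Choose the largest $\ell$ with $n'\le n$. Then $N\Delta=\Theta(n)$. Since $\alpha\le n^{1/4}$ and $J\ge72$, we have $Q\ge1$ and $\alpha\Delta=o(N)$.

**Lemma D.2.** *In a successful run, let $H$ be the synthetic graph at checkpoint $j$. Then $x_H$ is consistent at all but $O(\alpha)$ addresses. If $j\ge1$, then*
$$|\mathrm{cnt}(x_H,z^{(j)})-\mathrm{cnt}(x,z^{(j)})|=O(\alpha\Delta^3).$$
*The hidden constants do not depend on $C$.*

**Proof.** Rules fail at $O(\alpha)$ cells of $H$, so $O(\alpha)$ records are unsound. Let $\mu_{\ell'}(a)$ count the sound code records with parameter $\ell'$ and address $a$. The ports are injective, so
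$$\sum_{\ell',a,i}\big(\mu_{\ell'}(a)-\mu_{\ell'}(\pi_i(a))\big)_+=O(\alpha).$$
Let $c_{\ell'}$ be an integer median of $\mu_{\ell'}$. Applying edge expansion to the level sets of $\mu_{\ell'}$ gives
$$\sum_{\ell',a}|\mu_{\ell'}(a)-c_{\ell'}|=O(\alpha). \tag{3}$$

The counts of code start cells and of symbols $\mathsf Z$ now give
$$\sum_{\ell'}c_{\ell'}2^{J\ell'}=N\pm O(\alpha),\qquad \sum_{\ell'}c_{\ell'}2^{(J-1)\ell'}\le N/\Delta+O(\alpha).$$
The first relation forces $c_{\ell'}=0$ for $\ell'>\ell$. Subtracting it from $\Delta$ times the second gives $\sum_{\ell'<\ell}c_{\ell'}2^{J\ell'}=O(\alpha\Delta)$. Hence $c_\ell=1$.

By (3), all but $O(\alpha)$ addresses have a unique sound record whose ports all lead to the unique sound records of their addresses. The word $x_H$ is consistent at each of these, which proves the first claim.

Now let $j\ge1$ and write $z^*=z^{(j)}$. Call a reader *good* if it is sound and reads the unique sound record of some address with parameter $\ell$. There are $m\pm O(\alpha)$ readers, and $\mathsf{read}$ is injective. So at least $m-O(\alpha\Delta)$ readers are good, and they have distinct addresses.

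Fix a digit $i$, and put $e_i=2z_i^*\Delta-(z_i^*)^2\in[0,\Delta^2]$. A good reader with digit $z_i$ contributes
$$z_i^2+2z_i^*(\Delta-z_i)=(z_i-z_i^*)^2+e_i$$
to the quantity $\#\mathsf A_i+2z_i^*\,\#\mathsf B_i$. All other contributions are nonnegative. This quantity equals $me_i$ on the input, and so is at most $me_i+O(\alpha\Delta)$ on $H$. It follows that $\sum(z_i-z_i^*)^2=O(\alpha\Delta^3)$, where the sum is over good readers.

Thus all but $O(\alpha\Delta^3)$ addresses of the block have a good reader with query exactly $z^*$. Such a reader writes $\mathsf Y_b$ for $b=x_H(a)_o\oplus h(a)$. For each $b$, the number of addresses in the block with this value is therefore at most the input's count of $\mathsf Y_b$ plus $O(\alpha\Delta^3)$. Both pairs of counts sum to $m$, which proves the second claim. ∎

### D. Counting the Edits

**Proof (of Theorem V.2).** Let $x_j$ be the word $x_H$ at checkpoint $j$. Let $\hat x$ be the word that agrees with $x_{j-1}$ on group $j$, for every $j$. It is a function of the output.

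By group privacy, the output distribution on any of our inputs is at most $e^{n'}$ times that on the empty input. Hence $I(x;\hat x)\le n'$. The code is linear, so some $M\ge0.4Ndw\Delta=160n'$ bits of $x$ are independent and uniform. By Fano's inequality, $\hat x$ gets at least a $0.4$ fraction of these wrong in expectation. It therefore gets at least a $0.16$ fraction of all bits wrong in expectation.

The query $z^{(j)}$ is independent of $(x,x_{j-1})$. So for a uniform $j$, with probability at least $0.15$, these two words differ at position $o$ on at least $m/100$ addresses of the chosen block. The difference of their counts is then a sum of that many $4$-wise independent signs. By (1),
$$|\mathrm{cnt}(x_{j-1},z^{(j)})-\mathrm{cnt}(x,z^{(j)})|\ge\sqrt m/20 \tag{4}$$
holds with probability at least $0.15\cdot3/16>0.028$. With probability at least $0.018$, it holds and the run is successful.

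In that event, (4) and Lemma D.2 show that $x_j$ and $x_{j-1}$ differ at $\sqrt m/20-O(\alpha\Delta^3)$ or more addresses. For large $C$, this rules out the first alternative of Lemma D.1. So they differ at more than $N/1000$ addresses, which takes $\Omega(N)$ edits.

Summing over $j$ gives $\rho n=\Omega(QN)$, that is,
$$\rho=\Omega\!\left(\frac{n}{\alpha^2\Delta^{18}}\right).$$
Finally, $\Delta^{18}=O(n^{18/(J+1)})=o(n^\gamma)$, so $\rho\ge n^{1-\gamma}/\alpha^2$ for all sufficiently large $n$. ∎
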